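# Limits of Weighted Range Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The range of a cluster is the difference between its largest and smallest values. Hochbaum showed that on $n$ sorted values one can minimize in linear time either the sum of the ranges of $k$ clusters or a weighted sum of the ranges of two clusters. We study how far these results extend to $k$ weighted clusters. The problem is strongly NP-hard even when the ratio $\Gamma$ of the largest weight to the smallest is arbitrarily close to 1. For fixed $t$, an approximation ratio of $\Gamma^{1/t}$ is attained in time $O(n^{t+1})$, and under the Strong Exponential Time Hypothesis the exponent cannot be lowered below $t-3$. There is a threshold at polynomial $\Gamma$. If $\Gamma\le n^{O(1)}$, the ratio $O(\log^\eta n)$ is attained in polynomial time for every fixed $\eta>0$. If $\Gamma$ may reach $n^{g(n)}$, with $g(n)\to\infty$ however slowly, then under the Exponential Time Hypothesis no polynomial-time algorithm attains a polynomial ratio. We also give a 2-approximation for Hochbaum's unweighted $k$-range cut problem. By the known hardness of $k$-cut, this ratio is optimal under the Small Set Expansion Hypothesis.

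## 1. Introduction

In range clustering each object carries a scalar value, such as the intensity of a pixel, and a good cluster is one whose values are close together. Hochbaum [8] introduced a family of objectives of this type and argued that they tend to be easier than objectives built from pairwise similarities. For example, the sum of the ranges of $k$ clusters is minimized by cutting the sorted values at the $k-1$ largest gaps.

One objective in [8] is treated only for bipartitions. It is the weighted range sum, $range(S)+\gamma\, range(\bar S)$, which lets the user ask that one cluster be tighter than the other. Like the unweighted sum, it is minimized in linear time.

We show that weights and an arbitrary number of clusters together make the problem hard. The difficulty of approximating it is governed by the spread of the weights. With widely spread weights it is far harder to approximate than minimum $k$-cut, although it involves only points on a line. The lower bounds for the range sum all come from one construction, and we give algorithms that nearly meet them. The algorithms extend to the $k$-range cut problem, which is shown in [8] to be NP-hard for general $k$, at the loss of a factor of 2.

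### 1.1. Notations and preliminaries

The elements $V=\{v_1,\dots,v_n\}$ have rational values $\alpha_1<\dots<\alpha_n$. For a nonempty $S\subseteq V$, $range(S)$ is the largest value in $S$ minus the smallest. A *run* is a set of consecutive elements. A $k$-partition $(S_1,\dots,S_k)$ has $k$ nonempty parts.

Cluster $S_i$ has a given rational weight $\gamma_i>0$. The *spread* of the weights is $\Gamma=\max_i\gamma_i/\min_i\gamma_i$. When a graph on $V$ with nonnegative edge capacities is given, $C(S,S')$ is the total capacity of the edges between $S$ and $S'$. Running times count arithmetic operations, and logarithms are in base 2.

We write ETH and SETH for the Exponential Time Hypothesis and its strong form. They are used through two facts about Subset Sum with $N$ nonnegative integers and target $Z$.

- **(F1)** Under SETH, for every $\epsilon>0$ there is $\delta>0$ such that Subset Sum cannot be solved in time $O(Z^{1-\epsilon}2^{\delta N})$ [1].
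- **(F2)** Under ETH, there is $c>0$ such that Subset Sum cannot be solved in time $Z^{c}N^{O(1)}$. This follows from the sparsification lemma [9], since the textbook reduction maps a 3-CNF formula with $m$ clauses to $O(m)$ numbers of $O(m)$ bits.

The 3SUM and APSP hypotheses, recently refuted in [3], are not used.

### 1.2. Weighted range problems and related clustering problems

Table 1 gives the two problems. With all $\gamma_i=1$ they are the min $k$ range sum and min $k$-range cut problems of [8].

| Problem name | Objective, minimized over $k$-partitions |
|---|---|
| min weighted $k$ range sum | $\sum_i\gamma_i\,range(S_i)$ |
| min weighted $k$-range cut | $\sum_i\gamma_i\,range(S_i)+\sum_{i<j}C(S_i,S_j)$ |

*Table 1. Formulations.*

The closest earlier work concerns bottleneck objectives. Partitioning a chain among processors of different speeds is NP-complete when the processors may be permuted [14]. The non-uniform $k$-center problem has no constant-factor approximation unless P = NP, even on tree metrics [5]; see also [4]. Our use of geometrically separated scales follows [5], and inapproximability for exponentially spread weights is in the spirit of that work. What is new here is the hardness for nearly equal weights, the trade-off between time and ratio, and the threshold at polynomial spread.

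An optimal solution gives the smallest weight to the largest range. This is the opposite of the ordering in ordered-norm clustering [6], so our objective is not a norm of the vector of ranges.

Minimum $k$-cut has a 2-approximation [15]. Assuming the Small Set Expansion Hypothesis (SSEH), it is NP-hard to approximate within $2-\epsilon$ [10]. We know of no earlier approximation algorithm for min $k$-range cut.

| Weights | Algorithm | Lower bound |
|---|---|---|
| from a fixed set of size $t\ge5$ | exact, time $O(n^{t+1})$ | not exact in time $O(n^{t-3-\epsilon})$ (SETH) |
| $\Gamma\le n^{O(1/\log\log n)}$ | ratio $1+\epsilon$, polynomial time | strongly NP-hard, even for $\Gamma\le1+\epsilon$ |
| $\Gamma\le n^g$ | ratio $O(\log^\eta n)$, time $n^{O(1+g/\eta)}$ | no ratio $n^a$ in time $O(n^{g/(a+1)-3-\epsilon})$, if $g>4(a+1)$ (SETH) |
| $\Gamma\le n^{g(n)}$, $g(n)\to\infty$ | | no ratio $n^a$ in polynomial time (ETH) |
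| arbitrary | ratio $\Gamma^{1/t}$, time $O(n^{t+1})$ | not in time $O(n^{t-3-\epsilon})$, if $t\ge5$ (SETH) |

*Table 2. Results for min weighted $k$ range sum. The integers $t,g,a\ge0$ and the numbers $\epsilon,\eta\in(0,1]$ are fixed.*

**Paper overview.** Section 2 gives a dynamic program for min weighted $k$ range sum, and Section 3 proves the lower bounds. Section 4 gives the approximation algorithm for weights of moderate spread. Section 5 treats min weighted $k$-range cut, and Section 6 concludes.

## 2. The min weighted $k$ range sum problem

Given a partition, associate with each cluster the smallest real interval containing its values. The elements in one connected component of the union of these intervals form a *block*. Each block $R$ is both a run and a union of clusters, and

$$range(R)\le\sum_{S_i\subseteq R}range(S_i).\tag{1}$$

**Lemma 1.** *Min weighted $k$ range sum has an optimal solution in which every cluster is a run.*

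*Proof.* Take an optimal solution and a block $R$ made of $q$ clusters. Replace these clusters by the first $q-1$ elements of $R$, as singletons, and the rest of $R$. Give the rest the smallest of the $q$ weights. By (1) the cost does not increase. Repeat for every block. ∎

**Proposition 2.** *Suppose the weights take $t$ distinct values, with multiplicities $k_1,\dots,k_t$, and let $M=\prod_j(k_j+1)$. Then min weighted $k$ range sum is solvable in time $O(tnM)$. For arbitrary weights and fixed $t$, the ratio $\Gamma^{1/t}$ is attained in time $O(n^{t+1})$.*

*Proof.* Let the distinct weights be $\lambda_1,\dots,\lambda_t$. Let $F(i,j,x)$ be the least cost of splitting $v_1,\dots,v_i$ into runs that use $x_l$ copies of each $\lambda_l$, with the last run of weight $\lambda_j$. Write $\mathbf e_j$ for the $j$th unit vector. Then $F(1,j,\mathbf e_j)=0$, the other entries with $i=1$ are infinite, and

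$$F(i,j,x)=\min\Big\{F(i-1,j,x)+\lambda_j(\alpha_i-\alpha_{i-1}),\ \min_l F(i-1,l,x-\mathbf e_j)\Big\}.$$

The inner minimum is computed once for each index and count vector, which gives the time bound.

For the second claim, divide the weights into $t$ classes of spread at most $\Gamma^{1/t}$. Replace each weight by the smallest one in its class, and use $M\le(n+1)^t$. ∎

## 3. Hardness of min weighted $k$ range sum

### 3.1. The construction

For $x\in\mathbb Z^d$ write $\bar x_j=x_1+\dots+x_j$. An instance of *balanced selection* consists of vectors $u^1,\dots,u^N,b\in\mathbb Z_{\ge0}^d$ and an integer $q$ with $1\le q<N$. For some integers $p\ge2$ and $\mu$, the vectors satisfy

$$\bar u^i_d=p,\qquad \sum_{j=1}^d\bar u^i_j=\mu\quad(1\le i\le N),\qquad\qquad \bar b_d=qp,\qquad\sum_{j=1}^d\bar b_j=q\mu.\tag{2}$$

The question is whether $b=\sum_{i\in I}u^i$ for some set $I$ of $q$ indices.

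Fix any rationals $\rho>1$ and $1=\lambda_0<\lambda_1<\dots<\lambda_d$ with $\lambda_{j+1}/\lambda_j\ge\rho$ for all $j$. Put $h=N-q$. The clustering instance has $k=h+qp$ clusters. Of these, $h$ have weight 1, and $b_j$ have weight $\lambda_j$ for $j=1,\dots,d$. Define

$$L_j=\sum_{l=j}^d\frac1{\lambda_l},\qquad \Delta=1+\Big\lceil\frac{Npd}{\rho-1}\Big\rceil,\qquad W=(p-1)\Delta+pd,\qquad Y=hW+\sum_{j=1}^d b_j\lambda_jL_j .$$

Since $L_j\le\lambda_jL_j\le d$, we have

$$1\le Y\le h(p-1)\Delta+Npd.\tag{3}$$

A *pair of type $j$* consists of two consecutive elements at distance $L_j$. For each $i$ we form a *group* of $p$ pairs placed one after another, $u^i_j$ of them of type $j$. The $p-1$ gaps between successive pairs of a group are its *inner gaps*. They all have length $\Delta$, except that the first is enlarged so that the group has range exactly $W$.

Successive groups are divided by *separators* of length $\lceil Y+\rho\rceil$. There are $n=2Np$ elements in all.

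**Lemma 3.** *If the selection instance has a solution, the optimal weighted range sum is at most $Y$. Otherwise it is at least $Y+\rho-1$. In particular, if $\rho\ge n+1$, any approximation with ratio less than $\rho/(2nd)$ decides the selection instance.*

*Proof.* Suppose $I$ is a solution. Make each group outside $I$ a cluster of weight 1. In the groups of $I$, make each pair of type $j$ a cluster of weight $\lambda_j$. The cost is $Y$.

Conversely, suppose the optimum is less than $Y+\rho-1$, and take an optimal partition into runs. We first determine its shape.

No cluster spans a separator, so $N-1$ of the $k-1$ cuts are at separators. This leaves $k-N=q(p-1)$ cuts. Hence at least $h(p-1)$ of the $N(p-1)$ inner gaps lie inside clusters. If one of them lay in a cluster of weight more than 1, then by (3) the cost would be at least

$$h(p-1)\Delta+(\rho-1)\Delta\ \ge\ h(p-1)\Delta+Npd+\rho-1\ \ge\ Y+\rho-1 .$$

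So all uncut inner gaps lie in the $h$ clusters of weight 1, each of which contains at most $p-1$ of them. It follows that each of these clusters contains all the inner gaps of one group, and that exactly $q(p-1)$ inner gaps are cut. No cut is left to split a pair.

Thus the clusters of weight 1 are whole groups, of total cost $hW$. The other clusters are the individual pairs of a set $I$ of $q$ groups.

Let $a=\sum_{i\in I}u^i$. Let $\phi(x)$ be the sum of the $x$ smallest weights among the $qp$ weights that exceed 1. The term $1/\lambda_j$ occurs in the lengths of exactly the $\bar a_j$ pairs of type at most $j$. These pairs carry total weight at least $\phi(\bar a_j)$. So the pairs cost at least $\sum_j\phi(\bar a_j)/\lambda_j$.

The increments of $\phi$ are at most $\lambda_j$ up to $\bar b_j$, and at least $\rho\lambda_j$ beyond it. Therefore

$$\frac{\phi(\bar a_j)}{\lambda_j}\ \ge\ \frac{\phi(\bar b_j)}{\lambda_j}+(\bar a_j-\bar b_j)+(\rho-1)\max\{0,\bar a_j-\bar b_j\}.$$

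Now sum over $j$. The first terms add up to $\sum_jb_j\lambda_jL_j$, and the second terms add up to 0 by (2). If $a\ne b$, this zero sum forces $\bar a_j\ge\bar b_j+1$ for some $j$. The total cost would then be at least $Y+\rho-1$. Hence $a=b$, and $I$ is a solution.

Finally, if $\rho\ge n+1$, then $\Delta\le2+d/2$, and (3) gives $Y\le2nd$. When a solution exists, an approximation with ratio less than $\rho/(2nd)$ returns a cost below $\rho\le Y+\rho-1$. ∎

### 3.2. Nearly equal weights

**Theorem 4.** *For every fixed $\epsilon>0$, min weighted $k$ range sum is strongly NP-hard on instances with $\Gamma\le1+\epsilon$. With unrestricted weights, it is NP-hard to approximate within $2^n$.*

*Proof.* We reduce from Exact Cover by 3-Sets [7], with universe $\{1,\dots,3q\}$ and $N>q$ triples. Put $d=6q$. The vector of a triple has ones in positions $x$ and $d+1-x$ for each of its members $x$, and zeros elsewhere. Let $b$ be the all-ones vector. Then (2) holds with $p=6$ and $\mu=3(d+1)$, and the solutions are the exact covers.

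For the first claim take $Q=\lceil d(1+1/\epsilon)\rceil$, $\lambda_j=Q/(Q-j)$ and $\rho=Q/(Q-1)$. Then $\Gamma\le1+\epsilon$. With $\alpha_1=0$, all values are polynomially bounded multiples of $1/Q$.

Round the weights down to multiples of $1/Q'$, where $Q'=\lceil(Y+\rho)/(\rho-1)\rceil$ is polynomially bounded. Every cost is multiplied by a factor between $1-1/Q'$ and 1. The two cases of Lemma 3 thus become "at most $Y$" and "more than $Y$". After scaling, all data are polynomially bounded integers.

For the second claim take $\rho=3nd\,2^n$ and $\lambda_j=\rho^j$. These numbers have polynomially many bits, and Lemma 3 applies. ∎

### 3.3. Running time and approximation ratio

The next reduction splits numbers into digits and guesses the carries, a standard device (see [2]).

**Lemma 5.** *Fix an integer $m\ge2$. Subset Sum with $N$ numbers and target $Z$ reduces to $N^{O(1)}$ instances of balanced selection, each with $d=m+2$, $O(N)$ vectors and $p=O(Z^{1/m})$. It has a solution if and only if one of these instances does.*

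*Proof.* Assume $Z\ge1$. Discard the numbers above $Z$ and append a zero, and let $N$ now be the resulting count. If a solution exists, there is one of size $q$ with $1\le q<N$.

Let $\sigma=\lfloor Z^{1/m}\rfloor+1$, and write the $i$th number in base $\sigma$ as $\sum_{j=1}^m x_{ij}\sigma^{j-1}$. Enumerate $q$ and all integer vectors $c$ with

$$0\le c_j\le q(\sigma-1),\qquad \sum_{j=1}^m c_j\sigma^{j-1}=Z.$$

The earlier coordinates determine $c_j$ modulo $\sigma$, so there are at most $N^{m+1}$ choices in all. For each choice define $u^i$ and $b$ by their prefix sums:

$$\begin{aligned}
\bar u^i_j&=(j-1)\sigma+x_{ij}\quad(j\le m),&\bar u^i_{m+1}&=2m\sigma-\textstyle\sum_jx_{ij},&\bar u^i_{m+2}&=2m\sigma,\\
\bar b_j&=q(j-1)\sigma+c_j\quad(j\le m),&\bar b_{m+1}&=2qm\sigma-\textstyle\sum_jc_j,&\bar b_{m+2}&=2qm\sigma .
\end{aligned}$$

These sequences are nonnegative and nondecreasing, and (2) holds with $p=2m\sigma$. A set $I$ of $q$ indices solves the instance exactly when $\sum_{i\in I}x_{ij}=c_j$ for every $j$. The lemma follows. ∎

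**Theorem 6.** *Assume SETH and fix $\epsilon>0$. None of the following is possible for min weighted $k$ range sum, even when all input numbers have $O(\log n)$ bits.*

1. *For a fixed set of $t\ge5$ positive rationals, solving the instances with weights from that set in time $O(n^{t-3-\epsilon})$.*
2. *For a fixed integer $t\ge5$, attaining the ratio $\Gamma^{1/t}$ in time $O(n^{t-3-\epsilon})$.*
3. *For fixed integers $a\ge0$ and $g>4(a+1)$, attaining the ratio $n^a$ on instances with $\Gamma\le n^g$ in time $O(n^{g/(a+1)-3-\epsilon})$.*

*Proof.* Apply Lemma 5 and then the construction of Section 3.1. Each resulting instance has $n=O(NZ^{1/m})$ elements, where $m=d-2$. Suppose an algorithm distinguishes the two cases of Lemma 3 in time $O(n^{m-\epsilon})$. Since $m\ge2$, this solves Subset Sum in time $Z^{1-\epsilon'}N^{O(1)}$ for some $\epsilon'>0$, contrary to (F1). It remains to choose $d$ and the weights.

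For part 1, take $d=t-1$. Let $\lambda_0,\dots,\lambda_d$ be the given weights, scaled so that $\lambda_0=1$, and let $\rho$ be their least successive ratio.

For part 2, take $d=t-1$, $\rho=(3nd)^t$ and $\lambda_j=\rho^j$. Then $\Gamma^{1/t}\le\rho^{1-1/t}<\rho/(2nd)$.

For part 3, take $d=\lceil g/(a+1)\rceil-1$, $\rho=3d\,n^{a+1}$ and $\lambda_j=\rho^j$. Then $n^a<\rho/(2nd)$. Since $(a+1)d<g$, we have $\Gamma\le\rho^d\le n^g$ for large $n$. Also $m\ge2$ and $m\ge g/(a+1)-3$.

In each case $d$ is constant, so all numbers have $O(\log n)$ bits. ∎

The dependence on $M$ in Proposition 2 is therefore optimal under SETH. An algorithm with running time $M^{1-\epsilon}n^{O(1)}$ would contradict part 1 for large $t$.

**Corollary 7.** *Assume ETH. Let $a$ be a constant and let $g(n)\to\infty$. No polynomial-time algorithm attains the ratio $n^a$ for min weighted $k$ range sum on the instances with $\Gamma\le n^{g(n)}$.*

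*Proof.* We may take $a$ to be a nonnegative integer. Suppose such an algorithm runs in time $O(n^x)$, with $x\ge2$. Choose a constant $m\ge2$ with $x/m<c$, where $c$ is the constant in (F2). Use Lemma 5 with $\rho=3d\,n^{a+1}$ and $\lambda_j=\rho^j$. The spread is bounded by a fixed polynomial in $n$, so it is at most $n^{g(n)}$ for large $n$. Subset Sum is then solved in time $Z^{x/m}N^{O(1)}$, contrary to (F2). ∎

## 4. Approximation for weights of moderate spread

For polynomial $\Gamma$, Proposition 2 attains a ratio of the form $n^{\epsilon}$ in polynomial time. We now reduce this to a sublogarithmic ratio.

It is convenient to solve a more general problem, *weighted $k$-arc path*. Its input is a directed acyclic multigraph with a source and a sink, numbers $r_e,c_e\ge0$ for every arc $e$, and the weights $\gamma_1,\dots,\gamma_k$. The goal is to find a source–sink path with exactly $k$ arcs, and a bijection $\pi$ from its arcs to $\{1,\dots,k\}$, minimizing $\sum_e(\gamma_{\pi(e)}r_e+c_e)$.

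By Lemma 1, min weighted $k$ range sum is a special case. The nodes are $0,\dots,n$, and each arc $(i,j)$ with $i<j$ has $r=\alpha_j-\alpha_{i+1}$ and $c=0$.

The algorithm keeps a small set of representative paths, as is usual in multiobjective approximation [13]. The usual rounding would exceed the number of available clusters by a small factor, and one extra cluster can change the cost arbitrarily. We therefore round only toward the use of fewer small weights, and show that this costs little.

Scale the weights and the $r_e$ so that the smallest weight is 1. Fix a rational $\beta>1$ and let $T=\max\{1,\lceil\log_\beta\Gamma\rceil\}$. Give each weight $\gamma$ a *label* $j\in\{1,\dots,T\}$ with $\beta^{j-1}\le\gamma\le\beta^j$, and round it down to $\beta^{j-1}$.

A *profile* is an integer vector $A$ with $0\le A_1\le\dots\le A_T\le k$ and $A_T\ge1$. A labelling of the arcs of a path has profile $A$ if exactly $A_j$ arcs have label at most $j$. Let $K$ be the profile of the input weights.

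For a path $P$ with $A_T$ arcs, let $cost(P,A)$ be the least rounded cost of a labelling with profile $A$. It is attained by giving the smallest labels to the arcs with largest $r_e$. Let $\psi_P(x)$ be the sum of all but the $x$ largest $r_e$ on $P$, interpolated linearly for real $x$. Then

$$cost(P,A)=\sum_{e\in P}(c_e+r_e)+\sum_{j=1}^{T-1}(\beta^j-\beta^{j-1})\,\psi_P(A_j).\tag{4}$$

The function $\psi_P$ is convex and nonincreasing. So (4) extends $cost(P,\cdot)$ to a convex, nonincreasing function of real $A_1,\dots,A_{T-1}\in[0,A_T]$.

**Lemma 8.** *For $0<\delta\le1$ there is a family $\mathcal F$ of at most $k^2(160\beta^2/\delta)^T$ profiles with the following property. For every profile $A$ there is $\hat A\in\mathcal F$ with $\hat A\le A$ and $\hat A_T=A_T$ such that, for every path $P$ with $A_T$ arcs,*

$$cost(P,A)\le cost(P,\hat A)\le(1+\delta)\,cost(P,A).$$

*The family can be listed in time polynomial in this bound.*

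*Proof.* Put $\theta=1/(2\beta)$, $A_0=0$ and $a_j=A_j-A_{j-1}$. For $j<T$ define

$$\xi_j=\delta\sum_{i\le j}a_i\,\theta^{\,j+1-i}.$$

We first show that each $A_j$ can be lowered by $\xi_j$ at small cost. Start with an optimal labelling of $P$ for $A$. Raise each label by a random integer $X\ge0$ with $\Pr[X\ge x]=\delta\theta^x$ for $x\ge1$, truncating the result at $T$. The weight of each arc is multiplied, in expectation, by at most

$$1+\delta\sum_{x\ge1}(\theta\beta)^x=1+\delta.$$

The expected number of labels at most $j$ is $A_j-\xi_j$. By convexity, (4) evaluated at the vector $(A_j-\xi_j)_{j<T}$ is at most $(1+\delta)\,cost(P,A)$.

Let $s_j$ be the largest power of two not exceeding $\max\{1,\xi_j\}$. For $j<T$ put

$$A'_j=s_j\lfloor A_j/s_j\rfloor,\qquad \hat A_j=\max_{i\le j}A'_i,$$

and put $\hat A_T=A_T$. Then $\hat A$ is a profile, and $A_j-\xi_j\le\hat A_j\le A_j$ for $j<T$. Both cost inequalities follow by monotonicity.

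It remains to count the possible $\hat A$. Set $\xi_0=A'_0=0$ and $s_0=1$. We have $\xi_j=\theta\xi_{j-1}+\delta\theta a_j$ and $\xi_j<2s_j$. Hence

$$s_{j-1}\le4\beta s_j,\qquad a_j\le4\beta s_j/\delta .$$

Let $w=\lceil\log4\beta\rceil$. The integers $\log s_j+jw$ form a nondecreasing sequence between 0 and $\log k+Tw$. So there are at most $2^{T+\log k+Tw}\le k(16\beta)^T$ sequences $(s_j)$.

Given this sequence, $A'_j$ is a multiple of $s_j$ satisfying

$$A'_{j-1}-s_j<A'_j\le A'_{j-1}+s_{j-1}+a_j\le A'_{j-1}+8\beta s_j/\delta .$$

This leaves at most $10\beta/\delta$ choices for each $A'_j$ in turn. There are $k$ choices for $A_T$. Enumerate all these choices, and let $\mathcal F$ consist of the resulting vectors $\hat A$ that are profiles. ∎

**Algorithm 1. Weighted $k$-arc path**

*Input:* an instance, $\beta>1$ and $0<\epsilon\le1$.

1. Set $D=\lceil\log k\rceil$ and $\delta=\epsilon/(2D+2)$. List $\mathcal F$.
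2. For $\ell=0,\dots,D$ and every pair of nodes $x,y$:
   - If $\ell=0$, the candidates are the arcs from $x$ to $y$.
   - If $\ell>0$, the candidates are the $x$–$y$ paths that were kept in round $\ell-1$ or are concatenations of two paths kept in that round.
   - For each $A\in\mathcal F$, keep a candidate with $A_T$ arcs that minimizes $cost(\cdot,A)$, if one exists.
3. Among the source–sink paths with $k$ arcs kept in round $D$, return one that minimizes $cost(\cdot,K)$. Assign the weights in increasing order to its arcs in decreasing order of $r_e$.

**Theorem 9.** *Algorithm 1 attains the ratio $\beta(1+\epsilon)$. Its running time is a polynomial in the size of the input times $(2\beta\log(2k)/\epsilon)^{O(T)}$.*

*Proof.* We prove the following by induction on $\ell$. Let $P$ be a path with at most $2^\ell$ arcs, and let $A$ be any profile with $A_T=|P|$. Then round $\ell$ keeps a path $P'$ with the same ends and the same number of arcs such that

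$$cost(P',A)\le(1+\delta)^{\ell+1}cost(P,A).$$

First we find a candidate $Q$ with $|P|$ arcs and $cost(Q,A)\le(1+\delta)^\ell cost(P,A)$. For $\ell=0$ take $Q=P$. If $\ell>0$ and $P$ has one arc, take the path given by the induction hypothesis.

Otherwise split $P$ into two nonempty paths of at most $2^{\ell-1}$ arcs each. An optimal labelling of $P$ splits accordingly into two labellings whose profiles sum to $A$. Apply the induction hypothesis to each part with its profile, and let $Q$ be the concatenation of the two resulting paths.

Now let $P'$ be the path kept for $\hat A$. By Lemma 8,

$$cost(P',A)\le cost(P',\hat A)\le cost(Q,\hat A)\le(1+\delta)\,cost(Q,A),$$

which completes the induction.

Apply the claim to an optimal path, with $A=K$ and $\ell=D$. We have $(1+\delta)^{D+1}\le1+\epsilon$, and restoring the true weights costs a further factor of at most $\beta$.

Each round keeps at most $|\mathcal F|$ paths for each pair of nodes. The running time is therefore $|\mathcal F|^3$ times a polynomial, plus the time to list $\mathcal F$. ∎

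**Corollary 10.** *For fixed $\eta,\epsilon\in(0,1]$, min weighted $k$ range sum can be approximated*

1. *within $O(\log^\eta n)$ in time $n^{O(1)}\Gamma^{O(1/\eta)}$;*
2. *within $1+\epsilon$ in time $n^{O(1)}(2\log(2n)/\epsilon)^{O(1+(\log\Gamma)/\epsilon)}$, which is polynomial when $\Gamma\le n^{O(1/\log\log n)}$.*

*Proof.* For part 1, use Theorem 9 with $\beta=\lceil2\log^\eta n\rceil$ and accuracy 1. Then $T=O(1+\log\Gamma/(\eta\log\log n))$. For part 2, use $\beta=1+\epsilon/3$ and accuracy $\epsilon/3$. ∎

Corollaries 7 and 10 place the threshold at polynomial spread. Moreover, under SETH and for $\Gamma\le n^g$, the best exponent of the running time grows linearly in $g$ for each ratio from $O(\log^\eta n)$ up to $n^a$. Here $\eta$ and $a$ are fixed.

## 5. The min weighted $k$-range cut problem

The lower bounds of Section 3 apply to this problem, by taking a graph with no edges. We show that the edges cost at most a factor of 2 in the approximation ratio.

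We use extreme sets, as Nagamochi and Kamidoi [12] did for $k$-cut. For a run $R$, a nonempty proper subset $X\subset R$ is *extreme* if

$$C(X',R\setminus X')>C(X,R\setminus X)$$

for every nonempty proper subset $X'$ of $X$. The extreme sets of a graph form a laminar family that can be computed in polynomial time [11].

Every nonempty proper $S\subset R$ contains an extreme set $X$ with $C(X,R\setminus X)\le C(S,R\setminus S)$. Indeed, among the nonempty subsets of $S$ of least cut capacity, any inclusion-minimal one is extreme.

**Lemma 11.** *From an instance of min weighted $k$-range cut with optimum $z^*$, one can construct in polynomial time an instance of weighted $k$-arc path with the same weights and with optimum at most $2z^*$. Every solution of the path instance yields a $k$-partition of no greater cost.*

*Proof.* Start with nodes $0,\dots,n$, where 0 is the source and $n$ is the sink. For each run $R=\{v_{i+1},\dots,v_j\}$, arrange its elements in positions $1,\dots,|R|$ so that every extreme set is consecutive. This is possible by laminarity.

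Add nodes $(R,x,\tau)$ for $0\le x\le|R|$ and $\tau\in\{0,1\}$. Identify $(R,0,0)$ with node $i$, and $(R,|R|,1)$ with node $j$. For all $x<y$ add the following arcs:

- a *main arc* from $(R,x,0)$ to $(R,y,1)$, with $r=range(R)$ and $c=C(R,\{v_{j+1},\dots,v_n\})$;
- for each $\tau$ and each extreme set $X$ lying within positions $x+1,\dots,y$, an *$X$-arc* from $(R,x,\tau)$ to $(R,y,\tau)$, with $r=range(X)$ and $c=C(X,R\setminus X)$.

A source–sink path divides $V$ into runs. In each run $R$ it uses one main arc and the arcs of some disjoint extreme sets. Make each of these sets a cluster with the weight of its arc. Make the rest of $R$ a cluster with the weight of the main arc. The rest is nonempty, because it contains the positions passed by the main arc.

Each cluster has range at most the $r$ of its arc. Each cut edge is counted in the $c$ of at least one arc. So the partition costs no more than the path.

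Conversely, divide an optimal partition into blocks. In a block $R$, let $S$ be a cluster of least weight. Choose one element of $S$, and choose in every other cluster $S'$ of $R$ an extreme subset of no greater cut capacity within $R$.

The chosen sets occupy disjoint intervals of positions. Extend them to a partition of the positions into intervals. Traverse the interval of the element of $S$ by a main arc with the weight of $S$. Traverse each other interval by the arc of its extreme set, with the weight of the corresponding cluster. Over all blocks this gives a path with $k$ arcs.

By (1) and the choice of $S$, the range terms of the main arcs total at most the weighted range sum of the optimal partition. The range terms of the other arcs satisfy the same bound. A cut edge between blocks is counted once. The $c$ values of the $X$-arcs in a block total at most twice the capacity cut inside that block. So the path costs at most $2z^*$. ∎

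**Theorem 12.** *Min $k$-range cut, with equal weights and $k$ part of the input, has a polynomial-time 2-approximation. For fixed $\epsilon,\eta>0$, min weighted $k$-range cut has a polynomial-time approximation with ratio $2+\epsilon$ if $\Gamma\le n^{O(1/\log\log n)}$, and with ratio $O(\log^\eta n)$ if $\Gamma\le n^{O(1)}$. Assuming SSEH, the ratio $2-\epsilon$ is NP-hard to attain, even with equal weights.*

*Proof.* With equal weights, the path problem of Lemma 11 is a shortest path problem with exactly $k$ arcs, which dynamic programming solves exactly. For unequal weights, apply Theorem 9 with the parameters used in Corollary 10.

The lower bound is inherited from minimum $k$-cut [10], by the reduction in [8]. Scale the capacities to integers, and assume that the optimal $k$-cut is positive. Give the nodes distinct values in an interval of length $\epsilon/(2k)$. The ranges then add at most $\epsilon/2$ to the cost of any partition. A $(2-\epsilon)$-approximation would thus approximate $k$-cut within $(2-\epsilon)(1+\epsilon/2)<2$. ∎

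## 6. Conclusions

The linear-time algorithms of [8] for $k$ unweighted clusters and for two weighted clusters have no common polynomial-time extension unless P = NP, even for nearly equal weights. Under SETH, rounding the weights to $t$ classes and applying dynamic programming is optimal up to an additive constant in the exponent. Under ETH, polynomial spread separates sublogarithmic approximation from the absence of any polynomial ratio.

Two gaps remain. The exponent for $t$ weights is located only between $t-3$ and $t+1$. For polynomial $\Gamma$, our $(1+\epsilon)$-approximation takes time $n^{O(\log\log n)}$, and we do not know whether polynomial time suffices.
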